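# The Worst-Case Complexity of Randomized Constraints Consensus for Robust Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Constraints Consensus solves an uncertain mixed-integer convex program over a network. Each node tests its candidate solution on random constraints, exchanges a basis with its neighbors, and forgets every constraint outside its new basis. We determine the worst-case cost of this procedure. With $d$ variables, of which $d_Z$ are integer, and local accuracy $\varepsilon\to0$, the worst-case expected number of rounds is
$$(1/\varepsilon)^{2^{\Theta((d_Z+1)d)}}$$
on every fixed network with at least three nodes, once $d$ is large enough. The lower bound also counts the transmissions of each node, and it holds for any number of violation certificates. Thus the complexity is doubly exponential in the dimension even without integer variables, and with integer variables it is not governed by the Helly number. We also show that freezing the samples reduces the exponent of $1/\varepsilon$ to at most $(2d_Z+1)d$.

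## 1 Introduction

Uncertain optimization problems in networked control often have constraints that are known only to individual agents. One family of distributed methods lets the agents exchange a few constraints in place of estimates of the solution. In [1], Notarstefano and Bullo introduced constraints consensus for deterministic problems. By counting bases, they bounded its running time by $n^{h+1}$, where $n$ is the number of nodes and $h$ the combinatorial dimension. A variant is combined in [2] with the scenario approach [3], and a cutting-plane version is given in [4]. Guarantees for agents with private samples are obtained in [5, 6].

For mixed-integer problems, $h$ is exponential in the number of integer variables [7]. This number determines the sample sizes in [8, 9]. Chamanbaz, Notarstefano, Sasso and Bouffanais [10] proposed Randomized Constraints Consensus, which draws samples online and stores only a basis. They proved that its output is probabilistically feasible whenever it stops, but gave no bound on the number of rounds. Their simulations suggested that the number of transmissions is small, that it depends on the diameter rather than on $n$, and that it decreases when more violation certificates are used.

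For one node and a linear program, the method is essentially the pivoting process of Gärtner et al. [11]. With $N$ constraints, that process takes $\Theta(\log^2N)$ steps in the worst case in the plane. Milatz [12] showed that it can take $\Omega(\log^dN)$ steps in dimension $d$.

The main contribution of this paper is a lower bound of a different order for networks, together with an upper bound of the same form. Three nodes can keep the algorithm running for $\varepsilon^{-2^{\Omega((d_Z+1)d)}}$ rounds. Two of them drive a clock with about $1/\varepsilon$ positions. While it runs, the third finds constraints that extend the range of the clock, which gives time to find still rarer constraints. Each extension multiplies the exponent by $3/2$, and integer variables allow the same coordinates to serve many extensions.

Several ingredients are borrowed. The upper bound uses Lenstra's branching on flat directions [13], read as a compression scheme in the sense of [14], and the first-moment bound for increasing subsequences [15]. Counters timed by unlikely pivots appear in the lower bounds of Friedmann, Hansen and Zwick [16]. Our clock is read from overlapping scales, as in phase estimation [17].

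Section 2 sets up the problem. Section 3 recalls the algorithm and states the results. Section 4 constructs the hard instances, and Appendix A proves the main theorem.

## 2 Preliminaries & Problem Set-Up

### 2.1 Preliminaries

Let $S=\mathbb Z^{d_Z}\times\mathbb R^{d_R}$ and $d=d_Z+d_R$. Fix a compact convex set $\mathcal X\subset\mathbb R^d$ and a vector $c$. A *constraint* is a closed convex subset of $\mathbb R^d$. The *neutral* constraint is $\ast=\mathcal X$. For a finite family $G$ of constraints, put
$$J(G)=\min\Big\{c^Tx:\ x\in S\cap\mathcal X\cap\bigcap_{F\in G}F\Big\}.$$
A *basis* of $G$ is an inclusion-minimal subfamily with the same value of $J$.

**Theorem 2.1 (Size of a basis [7, 8]).** Every basis of a feasible family has at most $h=(d_R+1)2^{d_Z}-1$ elements.

**Theorem 2.2 (Flatness [18]).** There are nondecreasing integers $\omega_k=O(k^2)$ with the following property. If a compact convex set $K\subset\mathbb R^k$ has no integer point in its interior, then $\max_{y,y'\in K}u^T(y-y')<\omega_k$ for some $u\in\mathbb Z^k\setminus\{0\}$.

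For sets with empty interior, Theorem 2.2 follows from Minkowski's theorem. Our results are expressed through
$$\kappa=(2d_Z+1)\,d .$$

### 2.2 Problem Set-Up

A network of $n$ nodes addresses the problem
$$\min\ c^Tx\quad\text{subject to}\quad x\in S\cap\mathcal X,\qquad x\in\mathcal F^i(q)\ \text{ for all } q\in\mathbb Q,\ i=1,\dots,n. \tag{1}$$
Node $i$ knows $c$, $\mathcal X$ and its own constraints $\mathcal F^i(\cdot)$. It can draw independent samples from a probability measure on the uncertainty set $\mathbb Q$. As is customary in this literature, measurability is taken for granted.

**Assumption 2.3 (Uniqueness).** Every subproblem of (1) with finitely many constraints has exactly one minimizer.

Communication follows a given sequence of digraphs, one for each round $t=1,2,\dots$

**Assumption 2.4 (Flooding time).** There is an integer $\Delta\ge1$ such that, for all $t$ and $i\ne j$, some path from $i$ to $j$ uses edges of strictly increasing rounds in $\{t,\dots,t+\Delta-1\}$.

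For a static graph, $\Delta$ is the diameter. If every $L$ consecutive graphs have a strongly connected union, as in [10], one can take $\Delta=nL$.

## 3 Complexity of Randomized Constraints Consensus

### 3.1 Algorithm description

All nodes use local levels $\varepsilon,\delta\in(0,1)$. A parameter $r\in\{1,2,\dots,\infty\}$ limits the number of certificates.

> **Algorithm 1 (from [10]), at node $i$.** Start with the minimizer $x^i(1)$ and a basis $B^i(1)$ of one given constraint $\mathcal F^i(q_0^i)$. In round $t$:
>
> *Verification.* If $t>1$ and $x^i(t)=x^i(t-1)$, there are no certificates. Otherwise, in the node's $k$-th verification, draw
> $$M_k=\Big\lceil\frac{2.3+1.1\ln k+\ln(1/\delta)}{\ln(1/(1-\varepsilon))}\Big\rceil$$
> local constraints. The certificates are the first $r$ of them violated by $x^i(t)$, or all violated ones if there are fewer.
>
> *Optimization.* Combine $B^i(t)$, the bases $B^j(t)$ of the in-neighbors, and the certificates. Let $x^i(t+1)$ be the minimizer of this family and $B^i(t+1)$ any basis of it.

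A node stops when its candidate has been constant for a prescribed number of rounds, at least $2\Delta+1$. Write $J^i(t)=c^Tx^i(t)$. Let $T$ be the first round such that all candidates of rounds $T$ and $T+1$ coincide. After that, no node verifies and no candidate changes.

**Lemma 3.1.** Each $J^i$ is nondecreasing, and $J^j(t+\Delta)\ge J^i(t)$ for all $i,j$. If $J^i(t)=J^i(t+2\Delta+1)$ for some $i$, then $T\le t+\Delta$.

*Proof.* A family containing a basis has at least the cost of that basis. By Assumption 2.3, equality forces the same minimizer. Applying this along the paths of Assumption 2.4 gives the inequalities. In the last case, it shows that all candidates of rounds $t+\Delta$ and $t+\Delta+1$ equal $x^i(t)$. ∎

Hence no node stops before $T$, and all stop within the prescribed waiting time after $T$. We may therefore ignore the stopping rule.

### 3.2 Upper and Lower Bounds

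**Theorem 3.2.** Let Assumptions 2.3 and 2.4 hold. The following statements are valid for every $r$ and every rule for choosing bases.

1. There is an absolute constant $C$ such that, for every instance of (1),
$$\mathbb E[T]\le\Big(\frac{2n\Delta\ln(e/\delta)}{\varepsilon}\Big)^{C\,7^{\kappa}}.$$
2. For every $\Delta$ there is $\gamma>0$ with the following property. Let $\gamma\kappa\ge1$, and let $\varepsilon$ be small enough in terms of $\Delta$ and $d$. There is a feasible instance, with finitely many polytopes as constraints and with non-neutral constraints at only three nodes, such that on every network with $n\ge3$ and flooding time $\Delta$, and for every $\delta$, with probability at least $0.9$ every node changes its basis at least
$$(1/\varepsilon)^{2^{\gamma\kappa}}$$
times. On the same event, $T$ is at least this large.

The proof is in Appendix A.

Statement 1 implies that Algorithm 1 halts almost surely. Together, the statements show that the worst-case exponent of $1/\varepsilon$ is $2^{\Theta(\kappa)}$ on each fixed network with $n\ge3$. It is $2^{\Theta(d)}$ for continuous programs and $2^{\Theta(d^2)}$ for pure integer programs. The changes counted in Statement 2 are changes of candidate, so each triggers a verification. The lower bound therefore applies to the number of samples too.

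**Remark 3.3 (Diameter and certificates).** To reach an overall accuracy $\bar\varepsilon$, the simulations in [10] use $\varepsilon=\bar\varepsilon/n$. With this choice and large $n$, Statement 2 gives $(n/\bar\varepsilon)^{2^{\gamma\kappa}}$ transmissions per node on the complete graph, even if only changed bases are sent. The same instance works for every $r$. Thus neither the observed independence of $n$ nor the benefit of extra certificates removes the worst case.

### 3.3 Modified Algorithm with Frozen Samples

A modification in [10] stops drawing new samples once, at every node, $M_k$ has reached a threshold $M^{\rm scen}=O((h+\ln(1/\delta))/\varepsilon)$. Later verifications reuse the last samples drawn. Counting bases bounds its running time by $O(\varepsilon^{-h})$.

The next lemma replaces $h$ by $\kappa$. It is also the geometric input to Statement 1.

**Lemma 3.4 (Encoding the cost).** There are a set of $2^{O(\kappa)}$ tags and a function $\phi$, depending only on $S$, $\mathcal X$ and $c$, such that every feasible finite family $G$ satisfies
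$$J(G)=\phi(F_1,\dots,F_\kappa;\tau)$$
for some $F_1,\dots,F_\kappa\in G\cup\{\ast\}$ and some tag $\tau$.

*Proof.* Let $x^*$ be a minimizer and put $J=J(G)$. Call an affine subspace a *flat* if it meets $S$ and is defined by integer equations in the integer variables. For each flat $\mathcal A$, fix an affine surjection $\pi:\mathcal A\to\mathbb R^k$ with $\pi^{-1}(\mathbb Z^k)=\mathcal A\cap S$. We encode a decreasing sequence of flats containing $x^*$, starting with $\mathbb R^d$.

For the current flat, put $K_G=\mathcal A\cap\mathcal X\cap\bigcap_{F\in G}F$. Suppose first that $J=\min_{K_G}c^Tx$, which always holds when $k=0$. By Helly's theorem, at most $d$ constraints of $G$ determine this continuous minimum. Record them and stop.

Otherwise let $\omega=\omega_{d_Z}$. For $u\in\mathbb Z^k\setminus\{0\}$ define
$$\theta_u(G)=\min\{\max(c^Tx,c^Tx'):\ x,x'\in K_G,\ u^T(\pi x-\pi x')\ge\omega\},$$
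with $\min\emptyset=\infty$. The set $Y=\pi(K_G\cap\{c^Tx\le J\})$ is the closure of the convex set $\pi(K_G\cap\{c^Tx<J\})$, which has no integer point. By Theorem 2.2, some $u$ has $\theta_u(G)>J$.

The supremum of $\theta_u(G)$ over $u$ is attained. Indeed, if $\pi(K_G)$ has empty interior, some $\theta_u(G)$ is infinite. If not, $Y$ has interior points, so only finitely many $u$ have $\theta_u(G)>J$. Let $u$ be the first maximizer in a fixed enumeration.

Apply Helly's theorem in $\mathbb R^{2d}$ to the sets $F\times F$, $F\in G$, and the convex set
$$\{(x,x')\in(\mathcal A\cap\mathcal X)^2:\ u^T(\pi x-\pi x')\ge\omega,\ \max(c^Tx,c^Tx')<\theta_u(G)\}.$$
This gives $G'\subseteq G$ with $|G'|\le2d$ and $\theta_u(G')=\theta_u(G)$. Removing constraints cannot increase any $\theta_{u'}$. So $u$ is also the first maximizer for $G'$, and $G'$ determines $u$.

Let $x'$ be the lexicographically first minimizer of $c^Tx$ on $K_{G'}$. Both $x'$ and $x^*$ have cost at most $J<\theta_u(G')$, so $|u^T(\pi x^*-\pi x')|<\omega$. Given $G'$, the integer $u^T\pi x^*$ thus has at most $2\omega$ possible values. Record $G'$, put the choice of value in the tag, and pass to the flat $\{x\in\mathcal A:u^T\pi x=u^T\pi x^*\}$.

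This step lowers $k$ by one, so it occurs at most $d_Z$ times. We use at most $2d\,d_Z+d=\kappa$ constraints, padded with $\ast$, and $(2\omega+1)^{d_Z}$ tags. ∎

**Proposition 3.5.** For fixed $n,\Delta,d,\delta$, every run of the modified algorithm has $T=O(\varepsilon^{-\kappa})$ as $\varepsilon\to0$.

*Proof.* By Lemma 3.1, until round $T-\Delta$ each node verifies at least once in every $2\Delta+1$ rounds. For $\varepsilon\le1/2$ we have $M_k\ge(\ln k)/(2\varepsilon)$. The samples are therefore frozen within a number of rounds independent of $\varepsilon$. From then on only $O(1/\varepsilon)$ constraints occur. By Lemma 3.4 they yield $O(\varepsilon^{-\kappa})$ costs, and Lemma 3.1 completes the proof. ∎

The threshold was never reached in the simulations of [10]. In the worst case, however, it lowers the exponent from $2^{\Theta(\kappa)}$ to at most $\kappa$.

## 4 Worst-Case Instances

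We first show how to turn a combinatorial description into a program of the form (1). We then describe the clock.

### 4.1 From Ordered Lists to Mixed-Integer Programs

A *list* consists of a finite set of *symbols* and a finite set of *states* with a total order $\preceq$. Each state $p$ has:

- a set $V(p)$ of symbols that it *violates*, while it *satisfies* the others;
- a *slice* in $\{1,\dots,\sigma\}$;
- a *label* $f(p)\in\mathbb Z^\ell$.

The last state violates nothing, and no state violates $\ast$.

**Definition 4.1 (Isolation).** A set $G$ of symbols *isolates* $p$ if $p$ satisfies $G$ and each slice admits $\alpha\in\mathbb Z^\ell$ and $q_1,\dots,q_\ell\in G\cup\{\ast\}$ as follows. Let $\Sigma_j$, $0\le j\le\ell$, be the set of states $p'\preceq p$ of that slice whose first $j$ label entries agree with $\alpha$. Then every state of $\Sigma_{j-1}\setminus\Sigma_j$ violates $q_j$, and $\Sigma_\ell\subseteq\{p\}$.

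We say that $q_j$ *fixes* entry $j$.

**Lemma 4.2 (Realization).** Suppose that either

(a) $\ell\le\beta w$, $d_Z\ge\sigma+2\beta$ and $d\ge\sigma+2\beta+2w+1$ for some positive integers $\beta,w$; or

(b) $d\ge\sigma(2\ell+2)$.

Then there are a polytope $\mathcal X$, a vector $c$, a polytope $F(q)$ for each symbol, and points $x(p)\in S\cap\mathcal X$ of strictly increasing cost, such that:

1. Assumption 2.3 holds, and $x(p)\in F(q)$ whenever $p$ satisfies $q$.
2. If $G$ isolates $p$, then $x(p)$ is the minimizer for $G$, and $x(p)\notin F(q)$ for all $q\in V(p)$.

*Proof.* *Case (a).* Pad the labels with zeros so that $\ell=\beta w$, and cut them into $\beta$ blocks of length $w$. Let $\rho_b(p)$ be an integer that encodes block $b$ injectively. Let $\psi_b(p)\in\mathbb Z^{2w}$ list the entries of block $b$ and their squares. For a large integer $\Lambda$, put
$$x(p)=\Big(e_{{\rm slice}(p)},\ \big(\rho_b(p),\rho_b(p)^2\big)_{b<\beta},\ \sum_{b=1}^{\beta}\Lambda^{\beta-b}\psi_b(p),\ \Lambda^{{\rm rank}(p)}\Big).$$
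Here $e_1,\dots,e_\sigma$ are unit vectors and the rank is the position in the order. The first two groups occupy integer coordinates. The others may occupy coordinates of either kind, since all entries are integers. Unused coordinates are zero.

The cost is the last displayed coordinate. Let $\mathcal X$ be the convex hull of all the points, and $F(q)$ the convex hull of those whose states satisfy $q$.

Suppose $G$ isolates $p$. Let $x\in S$ be feasible for $G$ with cost at most $\Lambda^{{\rm rank}(p)}$. A *representation* is a probability distribution on states under which the points have mean $x$. We show that every representation is concentrated on $p$. This proves that $x(p)$ is the unique minimizer and is not a convex combination of the other points, which gives item 2.

The first $\sigma$ coordinates of $x$ are integers, so all representations are supported on one slice. Take its $\alpha$, $q_j$ and $\Sigma_j$. Let $\eta_j$ be the largest weight that a representation puts outside $\Sigma_j$. The cost bound gives $\eta_0\le1/\Lambda$. Constants implicit in $O(\cdot)$ below depend on the list but not on $\Lambda$.

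We proceed by blocks. Suppose all representations are supported on states that agree with $\alpha$ in blocks $1,\dots,b-1$. Then $\eta_{(b-1)w}=\eta_0$. For an entry $j$ of block $b$, the third group of coordinates determines the means of $f_j$ and $f_j^2$ up to $O(1/\Lambda)$. If $b=\beta$, it determines them exactly.

Since $x\in F(q_j)$, some representation avoids $\Sigma_{j-1}\setminus\Sigma_j$. It has weight at most $\eta_{j-1}$ outside $\Sigma_j$. So if $\eta_{j-1}<1$, then $\Sigma_j\ne\emptyset$, and under this representation $(f_j-\alpha_j)^2$ has mean $O(\eta_{j-1})$. Under every representation the mean is then $O(\eta_{j-1}+1/\Lambda)$. As labels are integers,
$$\eta_j=O(\eta_{j-1}+1/\Lambda),\qquad\text{and}\quad\eta_j=O(\eta_{j-1})\ \text{ if }b=\beta. \tag{2}$$

For $b<\beta$ we obtain $\eta_{bw}=O(1/\Lambda)$. Let $\bar\rho$ encode block $b$ of $\alpha$. The two integer coordinates of $x$ belonging to block $b$ are within $O(1/\Lambda)$ of $\bar\rho$ and $\bar\rho^2$, so they equal them. Hence $(\rho_b-\bar\rho)^2$ has mean zero under every representation, and the induction continues.

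In the last block, (2) gives $\eta_\ell=O(\eta_0)<1$, so $\Sigma_\ell=\{p\}$. A representation attaining $\eta_0$ has cost at least
$$\Lambda^{{\rm rank}(p)}\big(1-O(\eta_0)+\Lambda\eta_0\big).$$
For large $\Lambda$ this forces $\eta_0=0$, and hence $\eta_\ell=0$.

*Case (b).* With $\beta=1$ and $w=\ell$, the argument above uses integrality only to select a slice. Now give each slice its own $2\ell+2$ coordinates. Place $(1,\psi_1(p),\Lambda^{{\rm rank}(p)})$ in the coordinates of the slice of $p$, with zeros elsewhere. Take convex hulls as before, and let the cost be the sum of the last coordinates of the slices.

Split a feasible point by slices and divide each nonzero part by its first coordinate. This expresses it as a convex combination of points that lie in single slices and in every $F(q)$, $q\in G$. By the argument above, each of these is $x(p)$ or has larger cost. Item 2 follows.

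In both cases there are finitely many subproblems. Each feasible set is a finite union of polytopes containing the point of the last state. A small generic perturbation of $c$ makes every minimizer unique, and it preserves the unique minimizers already found and the order of the $x(p)$. ∎

### 4.2 A Clock that Extends Its Own Range

Fix a number of levels $m$, and put
$$I=2\Delta+2,\qquad g=2\Delta+1,\qquad P=2Ig,$$
$$U_0=P\Big\lfloor\frac1{6P\varepsilon}\Big\rfloor,\qquad N_j=3\big\lceil\sqrt{U_j}\,\big\rceil,\qquad U_{j+1}=U_jN_j/3 .$$
Then $U_0^{(3/2)^m}\le U_m\le U_0^{2^m}$. The clock has *stages* $s=0,\dots,\bar s$, where $\bar s=3U_m-P$. Write $u_j(s)=\lfloor s/U_j\rfloor$.

**Symbols.** Each symbol belongs to a *register* $R\in\mathbb Z/P\mathbb Z$.

- The *clock symbols* are $\mathsf a_v$, with $v$ taken modulo $3U_0$. The symbol $\mathsf a_v$ is in register $v\bmod P$. Node 1 owns it if $v$ is odd, and node 2 otherwise. Its owner draws it with probability $2\varepsilon$.
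- The *level symbols* are $\mathsf b(R,j,u)$, with $0\le j<m$ and $u$ taken modulo $N_j$. Such a symbol is in register $R$, and node 3 draws it with probability $1/(2PmN_j)$.

These probabilities sum to at most $1/2$ at each node. All other draws, and all initial constraints, are neutral.

At stage $s$, define the sets of *useful* and *required* symbols by
$$D_s=\{\mathsf a_v:\max(0,s-P)\le v<s\}\cup\{\mathsf b(R,j,u_j(s)),\ \mathsf b(R,j,u_j(s)+1):\text{all }R,j\},$$
$$C_s=\{\mathsf a_v:\max(0,s-P)\le v<s\}\cup\{\mathsf b(R,j,u_j(s)):\text{all }R,\text{ and all }j\text{ with }s\ge U_j\}.$$

For $1\le\nu\le I$, the $\nu$-th *guard* of stage $s$ is the register $R=s+(2\nu-1)g$. The guards are distinct, congruent to $s$ modulo $g$, and of parity opposite to $s$. Let $W_{s,\nu}$ consist of all symbols of this register except those in $D_s$ and the symbols $\mathsf b(R,j,u_j(s)-1)$.

**States.** There is a state $(s,\nu,A)$ for every stage $s$, guard index $\nu$ and subset $A\subseteq D_s$, with
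$$V(s,\nu,A)=\{\mathsf a_s\}\cup(D_s\setminus A)\cup W_{s,\nu}. \tag{3}$$
Identify $A$ with its indicator vector in a fixed enumeration of $D_s$, padded with zeros to length $P(2m+1)$. Order the states lexicographically. The slice of $(s,\nu,A)$ is $(s\bmod P,\nu)$, and its label is
$$(s\bmod 3U_0,\ \dots,\ s\bmod 3U_m,\ A).$$
Append a last state that violates nothing. Thus
$$\sigma=PI,\qquad \ell\le3P(m+1). \tag{4}$$

The design has the following purpose. If $C_s\subseteq A$, then $\mathsf a_s$ is the only violated symbol that its owner can draw, so that node advances the clock by exactly one stage. The large sets $W_{s,\nu}$ let a later basis exclude this state. Certificates drawn from them only move the candidate to the next guard, and they are discarded at the next stage.

**Lemma 4.3.** Let $p=(s,\nu,A)$ with $C_s\subseteq A$. Suppose that $p$ satisfies $G$, that $A\subseteq G$, and that $G$ meets $W_{s,\nu'}$ for every $\nu'<\nu$. Then $G$ isolates $p$.

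*Proof.* Fix a slice $(\theta,\nu')$ with $0\le\theta<P$. Its states $p'\preceq p$ have a common guard $R$. We write $s'\le s$ for the stage of such a state.

If $s<P$, put $s^\circ=\theta$. Then $s'=s^\circ$, so $\ast$ fixes the first entry. Otherwise choose $v\equiv R\pmod P$ with $s-P\le v<s$, so that $\mathsf a_v\in G$. Choose $s^\circ\equiv\theta\pmod P$ with $v<s^\circ\le v+P$. A state with guard $R$ satisfies $\mathsf a_v$ only if $\mathsf a_v\in D_{s'}$. So $\mathsf a_v$ fixes $s'\equiv s^\circ\pmod{3U_0}$. In both cases $|s^\circ-s|<P$ and $0\le s^\circ<3U_m$.

Suppose that $s'\equiv s^\circ\pmod{3U_j}$ has been fixed, where $j<m$. If $s<U_j$, then $|s'-s^\circ|<3U_j$. So $s'=s^\circ$, and $\ast$ fixes the next entry.

If $s\ge U_j$, then $\mathsf b(R,j,u)\in G$ for $u=u_j(s)$. A state with guard $R$ satisfies this symbol only if, modulo $U_jN_j=3U_{j+1}$, its stage lies in $[(u-1)U_j,(u+2)U_j)$. This interval has length $3U_j$ and contains $s^\circ$. Since $3U_j$ divides $3U_{j+1}$, the symbol fixes $s'\equiv s^\circ\pmod{3U_{j+1}}$.

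After $m+1$ entries, only states of stage $s^\circ$ remain. There are four cases.

- If $(s^\circ,\nu')$ comes after $(s,\nu)$, no state remains.
- If $s^\circ<s$, all remaining states violate $\mathsf a_{s^\circ}\in C_s$.
- If $s^\circ=s$ and $\nu'<\nu$, they all violate one symbol of $G\cap W_{s,\nu'}$.
- If $(s^\circ,\nu')=(s,\nu)$, fix the bits of $A$ in order. A bit equal to 1 is fixed by its symbol. A bit equal to 0 is fixed by $\ast$, because a state with the same earlier bits and a 1 there comes after $p$.

In the first three cases, setting the next entry of $\alpha$ to $-1$ gives $\Sigma_\ell=\emptyset$. In the last case, $\Sigma_\ell=\{p\}$. ∎

## 5 Conclusions

We showed that the worst-case exponent of $1/\varepsilon$ for Randomized Constraints Consensus is $2^{\Theta((d_Z+1)d)}$ on each fixed network with at least three nodes. The cause is the combination of fresh samples with forgetting: a long run uncovers constraints far rarer than $\varepsilon$, and these prolong the run. Freezing the samples prevents this.

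The lower bound is asymptotic. Its constant $\gamma$ is small, and its polytopes have many vertices and large coordinates, so it does not predict the behavior on typical instances. We have not determined the constant in the top exponent. For two nodes, the construction with $m=0$ gives only $\Omega(1/\varepsilon)$.

## A Proof of Theorem 3.2

### Proof of Statement 1

For an integer $Z\ge15$, put
$$H_j=Z^{6^j}\quad(0\le j\le\kappa+1),\qquad a=6^{\kappa+1},\qquad H=H_{\kappa+1}=Z^a .$$
Divide the first $(2\Delta+1)H$ rounds into $H$ *epochs* of equal length. For each node and round, draw $M_{(2\Delta+1)H}$ samples in advance, of which the node uses an initial segment. The epochs then have independent, identically distributed blocks of $Q=n(2\Delta+1)M_{(2\Delta+1)H}$ samples.

Let $K$ be the number of tags in Lemma 3.4, and assume
$$Z\ge(\kappa+1)\,K\,\big((nh+1)\kappa Q\big)^\kappa. \tag{5}$$
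We prove that
$$\mathbb P\{T>(2\Delta+1)Z^a\}\le Z^a\,2^{-Z}. \tag{6}$$

Let $y_e$ be the cost at node 1 at the end of epoch $e$. On the event in (6), Lemma 3.1 gives $y_1<\dots<y_H$. Apply Lemma 3.4 to the basis of node 1 to encode $y_e$ by a tag and $\kappa$ constraints.

*Young and old constraints.* Treat distinct draws as distinct constraints. At the end of epoch $e$, a constraint drawn in epoch $e'$ has *age* $e-e'$. Initial constraints and $\ast$ have infinite age. Sort the $\kappa$ ages as $\alpha_1\le\dots\le\alpha_\kappa$, and put $\alpha_{\kappa+1}=\infty$. The *order* of $e$ is the least $j\ge0$ with $\alpha_{j+1}\ge H_{j+1}$. Call the $j$ youngest constraints *young* and the others *old*. Thus $\alpha_i<H_i$ for $i\le j$.

Some order $j$ occurs in at least $H/(\kappa+1)$ epochs. Partition the epochs into intervals of length $H_{j+1}=H_j^6$. One interval $(e_0,e_0+H_j^6]$ contains at least $H_j^6/(\kappa+1)$ epochs of order $j$.

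The old constraints of these epochs, apart from $\ast$, were stored in some basis at the end of epoch $e_0$. This is because a draw dropped by all nodes never returns. By Theorem 2.1, at most $nh$ constraints were stored then. So each of these $y_e$ has a *description* consisting of:

- its tag;
- for each old entry, its position among the stored constraints, or $\ast$;
- for each young entry, its rank by age, its age, and its position in its block of samples.

By (5), the number of descriptions is at most
$$\frac{H_0H_1\cdots H_j}{\kappa+1}\le\frac{H_j^{6/5}}{\kappa+1}.$$
Hence at least $H_j^{19/5}\ge H_j^3+1$ epochs of the interval share both a description and a residue modulo $H_j$.

*Independence.* Now fix in advance an order, an interval, a description and a residue. For each epoch $e$ of the interval with this residue, except the first, let $Y_e$ be the value that $\phi$ produces from the description at epoch $e$. Put $Y_e=0$ if the description is invalid there.

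The young entries of $Y_e$ come from epochs in $(e-H_j,e]$. These ranges are disjoint and lie after $e_0$. Given the history through epoch $e_0$, the $Y_e$ are therefore independent and identically distributed. There are fewer than $H_j^5$ of them. The probability that they contain a strictly increasing subsequence of length $H_j^3$ is at most
$$\binom{H_j^5}{H_j^3}\frac1{(H_j^3)!}\le\Big(\frac{\exp(2)}{H_j}\Big)^{H_j^3}\le2^{-Z}.$$
The event in (6) requires such a subsequence for one of at most $H$ choices of order, interval, description and residue. This proves (6).

*Expectation.* Put $\Gamma=2n\Delta\ln(e/\delta)/\varepsilon\ge2$. We have $h\le2^\kappa$, $K=2^{O(\kappa)}$ and $Q=O(\Gamma^2\,6^\kappa\ln Z)$. Also $(\ln Z)^\kappa\le(2\kappa)^\kappa\sqrt Z$. So (5) holds for all $Z\ge Z_0=\lceil\Gamma^{C_0\kappa^2}\rceil$, where $C_0$ is a large absolute constant. By (6),
$$\mathbb E[T]\le(2\Delta+1)\Big(Z_0^a+\sum_{Z\ge Z_0}(Z+1)^{2a}\,2^{-Z}\Big).$$
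For large $C_0$, the number $Z_0$ exceeds a large multiple of $a^2$, and the sum is at most 1. Since $\kappa^26^\kappa=O(7^\kappa)$, Statement 1 follows. ∎

### Proof of Statement 2

*Choice of $m$.* The numbers $P$ and $\sigma$ depend only on $\Delta$. If $d_Z\ge4\sigma$, Lemma 4.2(a) applies with $\beta=\lfloor d_Z/8\rfloor$ and $w=\lfloor d/5\rfloor$. Otherwise $\kappa\le8\sigma d$, and Lemma 4.2(b) allows labels of length $\lfloor d/(2\sigma)\rfloor-1$. By (4), for a small enough $\gamma=\gamma(\Delta)$, we can realize the list of Section 4.2 with $m=\lceil2\gamma\kappa\rceil$ whenever $\gamma\kappa\ge1$.

We identify symbols with their polytopes and states with their points. The last state is feasible for (1).

*Exceptional events.* We exclude two kinds of event.

The first is that node 1 or 2 verifies a candidate violating one of its symbols and finds no certificate. In the node's $k$-th verification, this has conditional probability at most
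$$(1-2\varepsilon)^{M_k}\le(1-\varepsilon)^{2M_k}\le e^{-4.6}k^{-2.2}.$$
The sum over both nodes and all $k$ is less than $0.04$.

The second is defined for each $R$, $j$ and $u\ge1$ with $uU_j\le\bar s$. Consider the verifications by node 3 of states whose stage lies in the middle third of $[(u-1)U_j,uU_j)$. The event is that there are at least $U_j/(4\Delta+4)$ of them, and none has $\mathsf b(R,j,u)$ as its first sample. Its probability is at most
$$\exp\Big(-\frac{U_j}{(4\Delta+4)\,2PmN_j}\Big)\le\exp\big(-\Omega(\sqrt{U_0})\big),$$
with a constant depending on $\Delta$ and $m$. The number of triples $(R,j,u)$ is polynomial in $U_0$.

For small $\varepsilon$, therefore, no exceptional event occurs with probability at least $0.9$. Assume this from now on.

*Invariant.* Call the largest stage in the network the *leading stage*. We prove the following by induction on the round, until the leading stage reaches $\bar s$.

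**(I)** Every candidate is a state $(s,\nu,A)$ with $C_s\subseteq A$. Its basis consists of $A$ and one symbol from each of $W_{s,1},\dots,W_{s,\nu-1}$.

**(II)** Consider an update with combined family $G$, and let $s$ be the largest stage among the combined bases. If the node is itself at stage $s$ and has the certificate $\mathsf a_s$, its new stage is $s^*=s+1$ and its guard index is 1. Otherwise its new stage is $s^*=s$, and its guard index exceeds the largest one among the combined bases of stage $s$ by at most one. In both cases the new set $A$ is $G\cap D_{s^*}$.

In round 1, every candidate is $(0,1,\emptyset)$ with empty basis. Suppose that (I) and (II) hold through round $t$. By Lemmas 4.2 and 4.3, each candidate so far violates exactly the constraints in (3). We draw three consequences.

**(i) Stages stay close.** The leading stage grows by at most one per round. By Lemma 3.1, every node is within $\Delta$ stages of it. So each node advances by at most $\Delta+1$ stages per round.

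**(ii) The guards are not exhausted.** Let stage $s$ first appear in round $t_s$. By (II), no later stage appears until the owner of $\mathsf a_s$ finds this symbol while at stage $s$. That node reaches stage $s$ by round $t_s+\Delta$ and verifies its new candidate. Its only violated symbol is $\mathsf a_s$, so it finds $\mathsf a_s$. Hence no node is at stage $s$ after round $t_s+2\Delta$. The largest guard index at stage $s$ starts at 1 and grows by at most one per round. All guard indices through round $t$ are thus at most $2\Delta+1=I-1$.

**(iii) Level symbols arrive in time.** Suppose that a node is at stage $uU_j-1<\bar s$ in round $t$. We claim that its basis contains $\mathsf b=\mathsf b(R,j,u)$ for every $R$.

By (i), node 3 has crossed the middle third of $[(u-1)U_j,uU_j)$ and has verified at least $U_j/(4\Delta+4)$ candidates there. In one of these verifications, the first sample was $\mathsf b$. This symbol is useful at all stages in $[(u-1)U_j,(u+1)U_j)$. So it was already in the basis of node 3, or it became a certificate. By (I) and (II), node 3 and every node reached from it have kept $\mathsf b$ since then.

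Meanwhile the leading stage has grown by at least $U_j/3-\Delta-1$. For small $\varepsilon$, this took more than $\Delta+1$ rounds, so $\mathsf b$ has reached every node.

*Inductive step.* Consider an update in round $t$, and define $s^*$ as in (II). By (I) and (iii), $C_{s^*}\subseteq G$.

By (i), each symbol of $G$ comes from the basis or certificates of a candidate of some stage $s'$ with $s^*-\Delta-1\le s'\le s^*$. We claim that if $s'<s^*$, the symbol is neither $\mathsf a_{s^*}$ nor a member of any $W_{s^*,\nu}$. All the latter symbols lie in registers congruent to $s^*$ modulo $g$, and $g>\Delta+1$. There are three cases.

- A symbol of some $W_{s',\nu}$ lies in a register congruent to $s'\not\equiv s^*$ modulo $g$.
- A clock symbol of $D_{s'}\cup\{\mathsf a_{s'}\}$ is $\mathsf a_v$ with $v\ge0$ and $s^*-P-\Delta-1\le v<s^*$. Either it belongs to $D_{s^*}$, or $v\not\equiv s^*\pmod g$.
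- A level symbol of $D_{s'}$ has an index within one of $u_j(s^*)$, so it belongs to no $W_{s^*,\nu}$.

This proves the claim. Together with the definition of $s^*$, it gives $\mathsf a_{s^*}\notin G$.

Each combined basis of stage $s^*$ meets an initial segment of the sets $W_{s^*,1},W_{s^*,2},\dots$ If the node is itself at stage $s^*$, its certificates extend its own segment by at most one set, whatever the value of $r$. So $G$ meets $W_{s^*,\nu}$ exactly for $\nu<\nu^*$, where $\nu^*$ obeys the bound in (II). By (ii), $\nu^*\le I$.

Put $A=G\cap D_{s^*}$ and $p=(s^*,\nu^*,A)$. By (3), $p$ satisfies $G$. By Lemmas 4.2 and 4.3, $p$ is the minimizer for every subfamily of $G$ that contains $A$ and meets each $W_{s^*,\nu}$ with $\nu<\nu^*$.

These conditions are also necessary for a subfamily to have the cost of $p$. One that omits $q\in A$ admits the cheaper state $(s^*,\nu^*,A\setminus\{q\})$. One that misses $W_{s^*,\nu}$, for some $\nu<\nu^*$, admits the cheaper state $(s^*,\nu,A)$. So every basis of $G$ has the form in (I), and the induction is complete.

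*Conclusion.* By the argument in (ii), the leading stage increases at least once in every $\Delta+1$ rounds, so it reaches $\bar s$. By (i), every node has then changed its candidate, and hence its basis, at least $(\bar s-\Delta)/(\Delta+1)$ times. This number is $\Omega(\varepsilon^{-(3/2)^m})$, with a constant depending on $\Delta$ and $m$. Since $(3/2)^m\ge(9/4)^{\gamma\kappa}>2^{\gamma\kappa}$, Statement 2 follows for small $\varepsilon$. ∎

## References

[1] G. Notarstefano and F. Bullo. Distributed abstract optimization via constraints consensus: theory and applications. *IEEE Trans. Automat. Control*, 56, 2011.

[2] L. Carlone, V. Srivastava, F. Bullo and G. C. Calafiore. Distributed random convex programming via constraints consensus. *SIAM J. Control Optim.*, 52, 2014.

[3] G. C. Calafiore and M. C. Campi. The scenario approach to robust control design. *IEEE Trans. Automat. Control*, 51, 2006.

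[4] M. Bürger, G. Notarstefano and F. Allgöwer. A polyhedral approximation framework for convex and robust distributed optimization. *IEEE Trans. Automat. Control*, 59, 2014.

[5] K. Margellos, A. Falsone, S. Garatti and M. Prandini. Distributed constrained optimization and consensus in uncertain networks via proximal minimization. *IEEE Trans. Automat. Control*, 63, 2018.

[6] S. Garatti, A. Falsone, L. Manieri, A. Carè, M. C. Campi and M. Prandini. Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553, 2026.

[7] G. Averkov and R. Weismantel. Transversal numbers over subsets of linear spaces. *Adv. Geom.*, 12, 2012.

[8] G. C. Calafiore, D. Lyons and L. Fagiano. On mixed-integer random convex programs. *Proc. IEEE CDC*, 2012.

[9] J. A. De Loera, R. N. La Haye, D. Oliveros and E. Roldán-Pensado. Beyond chance-constrained convex mixed-integer optimization: a generalized Calafiore–Campi algorithm and the notion of $S$-optimization. arXiv:1504.00076, 2015.

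[10] M. Chamanbaz, G. Notarstefano, F. Sasso and R. Bouffanais. Randomized constraints consensus for distributed robust mixed-integer programming. arXiv:1907.04691, 2019.

[11] B. Gärtner, J. Solymosi, F. Tschirschnitz, P. Valtr and E. Welzl. One line and $n$ points. *Proc. STOC*, 2001.

[12] M. Milatz. Random walks on polytopes of constant corank. arXiv:1802.09324, 2018.

[13] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8, 1983.

[14] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, 1986.

[15] J. M. Hammersley. A few seedlings of research. *Proc. Sixth Berkeley Symposium*, 1972.

[16] O. Friedmann, T. D. Hansen and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. *Proc. STOC*, 2011.

[17] A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

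[18] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.*, 128, 1988.
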